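# Branch-and-Bound Trees for the Max k-cut Problem on Dense Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Branch and bound is the standard method for solving integer formulations of the max $k$-cut problem. Fakhimi, Validi, Hicks, Terlaky, and Zuluaga observed that two classical linear formulations produce exponentially growing trees on dense random graphs. We determine the growth rate and show that a broad class of reformulations cannot lower it. Fix $k\ge2$ and $0<p<1$. Take any polynomial-size linear formulation whose constraints do not depend on the graph. Allow branching on single pair variables and on arbitrary disjunctions in the assignment variables. First, we prove that, with high probability, every tree that solves $G(n,p)$ has at least $k^n\exp(-O(n^{3/4}\log^{7/4}n))$ leaves. Further, both classical formulations have trees with at most $k^n\exp(-\Omega(n^{3/4}))$ leaves. Finally, we add the first-level semidefinite constraint and branch only in the assignment variables. The best achievable number of leaves is then $(\Theta(k/\log k))^n$, with constants that depend only on $p$.

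**Keywords:** max $k$-cut problem; branch and bound; extended formulations; semidefinite optimization; random graphs

## 1 Introduction

Land and Doig (1960) introduced branch and bound, and it remains the basis of integer optimization solvers. Its running time depends on the formulation, since a stronger relaxation prunes more nodes. Much work therefore goes into finding stronger formulations. We study how much can be gained in this way for the max $k$-cut problem.

Let $G=(V,E)$ be a graph with $n$ vertices, and let $P:=\{1,\dots,k\}$. The problem is to split $V$ into at most $k$ parts so that as many edges as possible are cut. Equivalently, one minimizes the number of uncut edges,
$$f(z):=\sum_{\{u,v\}\in E}z_{uv}.$$
The *pair variable* $z_{uv}$ is one when $u$ and $v$ share a part. The *assignment variable* $x_{vj}$ is one when $v$ lies in part $j$.

Fakhimi et al. (2021) compare several formulations. Two of them are mixed integer linear optimization (MILO) models studied by Chopra and Rao (1993). In the variables above, their constraints are as follows.
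$$\text{(A-MILO)}\qquad \sum_{j\in P}x_{vj}=1,\qquad x_{uj}+x_{vj}-1\le z_{uv}\le 1-|x_{uj}-x_{vj}|. \tag{1}$$
$$\text{(P-MILO)}\qquad z_{uv}+z_{vw}-z_{uw}\le1,\qquad \sum_{\{u,v\}\subseteq Q}z_{uv}\ge1. \tag{2}$$
Here, constraints (1) range over all vertices, edges, and parts. Constraints (2) are the triangle inequalities and the clique inequalities for all sets $Q$ of $k+1$ vertices. All variables are binary and are relaxed to $[0,1]$.

Figure 2 of Fakhimi et al. (2021) shows exponentially growing trees for both models on random graphs with $k=5$ and $p=0.9$. This observation motivates their study of other models, including a convexified binary quadratic optimization (BQO) formulation.

**Our contributions.** We fix $k$ and $p$ and let $n$ grow. All results hold with high probability for $G\sim G(n,p)$. The lower bounds concern formulations whose constraints are chosen independently of $G$, with auxiliary variables allowed.

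In Section 3, we allow branching on single pair variables and on arbitrary convex disjunctions in $x$. We also allow up to $n^{3/2}$ branchings on auxiliary binary variables along each path. We prove that every polynomial-size linear formulation needs $k^n\exp(-O(n^{3/4}\log^{7/4}n))$ leaves (Theorem 1). Both MILO models match this bound up to the logarithmic factor in the exponent (Theorem 2). The lower bound remains $k^{n-o(n)}$ for formulations of size $\exp(n^\delta)$ with fixed $\delta<1/3$. For comparison, inclusion-exclusion solves every instance in time $2^nn^{O(1)}$ (Björklund et al., 2009).

In Section 4, we add the first-level semidefinite constraint and allow only disjunctions in $x$. We prove that the best base of the exponential is $\Theta(k/\log k)$ (Theorems 3 and 4). The lower bound is informative for large $k$, and it also applies to the convexified BQO formulation.

## 2 Background

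Lower bounds for enumerative methods on random graphs go back to Chvátal (1977) for stable sets and McDiarmid (1979) for coloring. McDiarmid's trees branch on pairs of vertices, as P-MILO does, but they are pruned by combinatorial bounds. Coja-Oghlan et al. (2006) estimated the max $k$-cut of a random graph and the value of its semidefinite relaxation. Lemma 1 below is a standard estimate of this kind.

In the integer optimization context, Dadush and Tiwari (2020) and Dey et al. (2023) proved exponential lower bounds for general disjunctions on specific polytopes with exponentially many constraints. We share with them the strategy of limiting the number of integer points in a leaf. Gläser and Pfetsch (2024) obtained subexponential lower bounds for specific compact formulations.

In the extended formulation context, Chan et al. (2016), Lee et al. (2015), and recently Kothari and Lin (2026) bounded the size of a single relaxation that works for all instances without branching. The closest technique to ours is due to Fawzi (2021). He used hypercontractivity to prove that polytopes approximating the density matrices in Gaussian width have extension complexity $\exp(\Omega(n^{1/3}))$. Our treatment of one cube in Proposition 1 is a primal version of that argument.

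A leaf, however, has an irregular set of solutions, and that set is chosen after seeing the graph. We handle this with the shattering lemma of Natarajan (1989), the container algorithm of Kleitman and Winston (1982), and concentration of measure. We know of no earlier result that determines the growth rate of these trees for max $k$-cut on random graphs.

## 3 Linear Optimization Formulations

In this section, we define the model and prove three lemmas. We then prove the lower bound and construct trees that nearly attain it.

**Notations.** An *assignment* is a map $a:V\to P$. Its vectors are $x(a)$ and $z(a)$, and $f(a):=f(z(a))$. If its parts have sizes $n_j$, then the number of pairs inside parts is
$$N(a)=\frac{n^2}{2k}-\frac n2+\frac12\sum_{j\in P}\Big(n_j-\frac nk\Big)^2. \tag{3}$$
We call $a$ *balanced* if the sum in (3) is at most $2n$. This sum has mean less than $n$ over all assignments, so at least half of them are balanced.

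Let $A\in\{0,1\}^{\binom V2}$ be the edge indicator of $G\sim G(n,p)$, and let $W:=A-p\mathbf 1$. Thus $f(z)=\langle A,z\rangle$. We also regard $A$ and $W$ as symmetric matrices with zero diagonal. The Euclidean norm is $\|\cdot\|$, and the operator norm is $\|\cdot\|_{\rm op}$. For a signed measure $\eta$ on assignments, we write $\eta[h]:=\sum_a\eta(a)h(a)$. Logarithms are natural, and
$$f_0:=\frac{pn^2}{2k},\qquad \gamma:=\sqrt{\frac{\log k}{k}}.$$
We assume that $n$ is large in terms of $k$ and $p$. "With high probability" (whp) means with probability $1-o(1)$. Unless stated otherwise, $c$ and $C$ in this section are positive constants that depend on $k$ and $p$ and may change between occurrences.

**Definition 1.** A *linear formulation of size $L$* is a polyhedron $\mathcal R$ in variables $(x,z,w)$, defined by equations and $L$ inequalities, that is chosen independently of $G$. It contains a fixed *lift* $\zeta(a)=(x(a),z(a),w(a))$ of each assignment $a$. At most $L$ coordinates of $w$ are declared binary, and these are binary on all lifts.

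**Definition 2.** A *tree* has root $\mathcal R$. A node *contains* $a$ if it contains $\zeta(a)$. Nodes are split by the following rules.

- *Assignment branching.* Choose convex sets that cover $x(a)$ for all $a$ in the node. Each child restricts $x$ to one of these sets.
- *Pair branching.* The two children fix one variable $z_{uv}$ to zero and to one.
- *Auxiliary branching.* The two children fix one binary coordinate of $w$. This rule is used at most $n^{3/2}$ times on each path.

Let $f^*:=\min_af(a)$, and let $\Gamma\ge0$ be a tolerance. A node is *closed* if $f\ge f^*-\Gamma$ at all its points. A *$\Gamma$-tree* is a tree whose leaves are all closed.

The tree may be chosen with full knowledge of $G$ and $f^*$. Nodes pruned by infeasibility, integrality, or a rounded bound are closed for $\Gamma=1$. Assignment branching includes split disjunctions in $x$ with arbitrary coefficients.

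### 3.1 Preliminary results

We use five known facts. The constants in them are absolute.

**(F1)** (Hoeffding, 1963.) If $X$ has independent mean-zero coordinates, each ranging in an interval of length one, then $\Pr(\langle X,v\rangle>t\|v\|)\le e^{-2t^2}$ for every fixed $v$ and $t\ge0$.

**(F2)** (Talagrand, 1995.) If $\phi$ is convex and $\rho$-Lipschitz, then $\Pr(|\phi(A)-\mathbb E\phi(A)|>t\rho)\le Ce^{-ct^2}$.

**(F3)** If $d\in[0,1]^V$ and $D=\operatorname{diag}(d)$, then $\mathbb E\|D^{1/2}WD^{1/2}\|_{\rm op}\le C\sqrt{\|d\|_\infty\|d\|_1}$. This follows by applying the theorem of Latała (2005) to the upper triangle. For a matrix $X$ with independent mean-zero entries, that theorem states
$$\mathbb E\|X\|_{\rm op}\le C\Big(\max_i\big(\textstyle\sum_j\mathbb EX_{ij}^2\big)^{1/2}+\max_j\big(\sum_i\mathbb EX_{ij}^2\big)^{1/2}+\big(\sum_{i,j}\mathbb EX_{ij}^4\big)^{1/4}\Big).$$

**(F4)** (Bonami, 1970.) For independent uniform signs $\sigma_v$ and $\ell\ge2$, the $L^\ell$ norm of $\sum_{\{u,v\}}\beta_{uv}\sigma_u\sigma_v$ is at most $\ell\|\beta\|$.

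**(F5)** (Natarajan, 1989.) A set $F$ of assignments *shatters* $S\subseteq V$ if one can choose two distinct labels for each $v\in S$ so that all $2^{|S|}$ combinations occur in $F$. If $F$ shatters no set of more than $d$ vertices, then $|F|\le(nk^2)^d$.

First, we show that every balanced assignment is within $O(n^{3/2})$ of the optimum.

**Lemma 1.** *There is $c_0>0$, depending only on $p$, such that the following hold whp.*

1. *$f_0-\gamma n^{3/2}\le f^*\le f_0-c_0\gamma n^{3/2}$.*
2. *Every probability measure $\mu$ with $\mu[N]\le n^2/(2k)+n$ satisfies $\mu[f]\le f_0+\gamma n^{3/2}$. In particular, $f(a)\le f_0+\gamma n^{3/2}$ for every balanced $a$.*

*Proof.* By (F1) and a union bound, whp every assignment satisfies
$$|f(a)-pN(a)|\le\sqrt{nN(a)\log k}.$$
Jensen's inequality gives claim 2. The function $pN-\sqrt{nN\log k}$ increases for $N\ge n^2/(2k)-n/2$. Hence (3) gives the lower bound in claim 1.

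For the upper bound, place $h:=\lfloor n/(2k)\rfloor$ fixed seed vertices in each part. Put every other vertex in a part where it has the fewest seed neighbors, breaking ties uniformly. This number of neighbors is the minimum of $k$ independent $\mathrm{Bin}(h,p)$ variables. Its variance is $O(n)$. By the central limit theorem, its mean is
$$ph-(1+o(1))\,g_k\sqrt{p(1-p)h}.$$
Here, $g_k$ is the expected maximum of $k$ independent standard normal variables, which is at least an absolute constant times $\sqrt{\log k}$.

These minima are independent across vertices. The chosen parts are independent and uniform, so $N=n^2/(2k)+o(n^{3/2})$ whp. The construction does not examine pairs of seeds or pairs of non-seeds. Therefore, whp,
$$f=f_0-\tfrac n2\,g_k\sqrt{p(1-p)h}+o(n^{3/2}).$$
This proves the claim. □

The next lemma is the standard level-two consequence of hypercontractivity.

**Lemma 2.** *Let $\xi_v\in[-1,1]$ be independent random variables with mean zero. Let $b\in[0,M]$ be a random variable on the same space, and put $\hat b_{uv}:=\mathbb E[b\,\xi_u\xi_v]$ for $u\ne v$. For every $\ell\ge2$,*
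$$\|\hat b\|\le e\ell\,(\mathbb Eb+Me^{-\ell}).$$

*Proof.* Each $\xi_v$ is the conditional mean of a uniform sign. By Jensen's inequality, (F4) therefore holds with $\xi$ in place of $\sigma$. Hölder's inequality gives
$$\|\hat b\|^2=\mathbb E\Big[b\sum_{\{u,v\}}\hat b_{uv}\xi_u\xi_v\Big]\le(\mathbb Eb)^{1-1/\ell}M^{1/\ell}\,\ell\|\hat b\|.$$
Finally, $(\mathbb Eb)^{1-1/\ell}M^{1/\ell}=e(\mathbb Eb)^{1-1/\ell}(Me^{-\ell})^{1/\ell}\le e(\mathbb Eb+Me^{-\ell})$. □

Now, we explain how signed measures produce points of $\mathcal R$. Write its inequalities as $b_1\ge0,\dots,b_L\ge0$. We evaluate the affine functions $b_i$ on assignments through their lifts. From here on,
$$r:=n^2,\qquad \ell:=\log(n^3L).$$

A probability measure $\mu$ on assignments is *anchored at $\bar x$* if it has two properties. First, $\mu[x]=\bar x$. Second, each assignment in its support belongs to an $r$-tuple from the support whose $x$-vectors average to $\bar x$.

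Let $M_i$ be the maximum of $b_i$ on the support of $\mu$. A signed measure $\eta$ on this support is *admissible* if
$$\eta[1]=0,\qquad \eta[x]=0,\qquad \eta[b_i]\ge-\big(\mu[b_i]+M_ie^{-\ell}\big)\quad\text{for all }i. \tag{4}$$

**Lemma 3.** *Let $\mu$ be anchored at $\bar x$, and let $\eta$ be admissible with $\eta[f]\le0$. There is a convex combination $\zeta^0$ of lifts from the support such that*
$$\zeta^*:=\Big(1-\frac1n\Big)(\mu+\eta)[\zeta]+\frac1n\zeta^0$$
*belongs to $\mathcal R$, has $x=\bar x$, and satisfies $f(\zeta^*)\le\mu[f]+\frac12\eta[f]+n$.*

*Proof.* For each $i$, choose an $r$-tuple from the support that averages to $\bar x$ and contains a maximizer of $b_i$. Let $\zeta^0$ be the average of these $rL$ lifts. It has $x=\bar x$, and $b_i(\zeta^0)\ge M_i/(rL)$.

The point $\zeta^*$ is an affine combination of lifts, so it satisfies the equations of $\mathcal R$. By (4), it has $x=\bar x$, and
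$$b_i(\zeta^*)\ge-M_ie^{-\ell}+\frac{M_i}{nrL}=0.$$
The objective bound follows from $f(\zeta^0)\le n^2$. □

### 3.2 The lower bound

Let $F$ be a nonempty set of assignments. Draw $r$ independent uniform elements of $F$ and average their $x$-vectors. A most likely value of this average is a *center* of $F$. A center lies in $\operatorname{conv}x(F)$, and its entries are multiples of $1/r$. Hence at most $(r+1)^{nk}$ vectors can be centers.

We first show that a large set, fixed in advance, forces a point with a very small objective value.

**Proposition 1.** *Let $s\ge n^{3/4}$ be an integer, and put $B:=(nk^2)^{k^2s}$. Fix, independently of $G$, a set $F$ of at least $4B$ assignments and a center $\bar x$ of $F$. With probability at least $1-e^{-cs^2}$, some point of $\mathcal R$ in the affine hull of $\zeta(F)$ has $x=\bar x$ and*
$$f\le\max_{a\in F}f(a)+n-cs^2\ell^{-3/2}.$$

*Proof.* **Step 1: an anchored measure.** Condition the $r$ samples on having average $\bar x$, and let $\mu$ be the law of the first sample. The samples remain exchangeable, so $\mu$ is anchored at $\bar x$. The conditioning event has probability at least $(r+1)^{-nk}$.

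Let $F_0\subseteq F$ have at most $B\le|F|/4$ elements. By (F1), the unconditioned probability that more than $r/3$ samples fall in $F_0$ is at most $e^{-r/72}$. Hence
$$\mu(F_0)\le\tfrac13+(r+1)^{nk}e^{-r/72}\le\tfrac12. \tag{5}$$

**Step 2: decomposition into cubes.** A *cube* is a family $\{a^\sigma:\sigma\in\{\pm1\}^S\}$ with $|S|=s$ and the following property. There are labels $j\ne j'$ such that, for all $v\in S$, we have $a^\sigma_v=j$ if $\sigma_v=1$ and $a^\sigma_v=j'$ otherwise. The labels outside $S$ may depend arbitrarily on $\sigma$.

A shattered set of $k^2s$ vertices contains $s$ vertices with the same two labels. By (F5), a set that contains no cube has at most $B$ elements.

Start with $\mu$. While the remaining support contains a cube, subtract the largest possible multiple of the uniform measure on that cube. Each subtraction shrinks the support, so the process ends with
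$$\mu=\sum_t\alpha_t\nu_t+\mu',$$
where each $\nu_t$ is uniform on a cube and $\mu'\ge0$. The support of $\mu'$ contains no cube. Thus (5) gives $\frac12\le\sum_t\alpha_t\le1$.

**Step 3: one cube.** Fix $t$, and let $S$ be the vertex set of its cube. For $\beta\in\mathbb R^{\binom S2}$, define
$$\eta_\beta(a^\sigma):=2^{-s}\sum_{\{u,v\}\subseteq S}\beta_{uv}\sigma_u\sigma_v.$$
Then $\eta_\beta[1]=0$. For $u,v\in S$, we have $z_{uv}(a^\sigma)=(1+\sigma_u\sigma_v)/2$, and so $\eta_\beta[z_{uv}]=\beta_{uv}/2$. In particular, the map $\beta\mapsto\eta_\beta[z]$ is injective. The subspace
$$U:=\{\eta_\beta[z]:\ \eta_\beta[x]=0,\ \langle\mathbf 1,\eta_\beta[z]\rangle=0\}$$
therefore has dimension between $\binom s2-nk-1\ge s^2/3$ and $s^2/2$.

Put $\lambda:=1/(2e\ell^{3/2})$. Let $K_t$ be the set of vectors $\Delta=\eta_\beta[z]\in U$ with
$$\|\Delta\|\le\lambda s,\qquad \eta_\beta[b_i]\ge-\big(\nu_t[b_i]+M_ie^{-\ell}\big)\quad\text{for all }i. \tag{6}$$
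This set is compact, contains zero, and does not depend on $G$. Hence
$$\phi_t(A):=\max_{\Delta\in K_t}\langle-A,\Delta\rangle$$
is nonnegative, convex, and $\lambda s$-Lipschitz.

To bound its mean, let $\Pi$ be the orthogonal projection onto $U$, and consider $\Delta=-\lambda\Pi W$. Define $\hat b_i$ as in Lemma 2 for the signs $\sigma$, and extend it by zero outside $\binom S2$. For the corresponding $\beta$,
$$\eta_\beta[b_i]=2\langle\Delta,\hat b_i\rangle=-2\lambda\langle W,\Pi\hat b_i\rangle.$$
By (F1), this is at least $-2\lambda\sqrt\ell\,\|\hat b_i\|$ for all $i$, except with probability $Le^{-2\ell}=o(1)$. Lemma 2 then gives the second condition in (6).

Further, $\mathbb E\|\Pi W\|^2=p(1-p)\dim U$, and $\|\Pi W\|$ has bounded variance by (F2). Thus, whp,
$$p(1-p)s^2/4\le\|\Pi W\|^2\le s^2.$$
On these events, $\Delta\in K_t$. Since $\Delta$ is orthogonal to $\mathbf 1$, we also have $\langle-A,\Delta\rangle=\lambda\|\Pi W\|^2$. We conclude that $\mathbb E\phi_t\ge c\lambda s^2$, with $c$ independent of the cube.

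**Step 4: all cubes.** The function $\phi:=\sum_t\alpha_t\phi_t$ is convex and $\lambda s$-Lipschitz, and its mean is $\Omega(\lambda s^2)$. By (F2), we have $\phi(A)\ge c\lambda s^2$ with probability at least $1-e^{-cs^2}$.

Let $\eta_t$ be a signed measure that attains $\phi_t(A)$, and put $\eta:=\sum_t\alpha_t\eta_t$. Because $\sum_t\alpha_t\nu_t\le\mu$, condition (6) shows that $\eta$ is admissible. Moreover, $\eta[f]=-\phi(A)$. Lemma 3 now gives the required point. □

The failure probability in Proposition 1 is small enough to handle leaves that depend on the graph.

**Theorem 1.** *Fix $k\ge2$ and $0<p<1$. There is a constant $C$ with the following property. For every linear formulation of size $L$ and every $0\le\Gamma\le n^2$, whp every $\Gamma$-tree has at least*
$$k^n\exp\Big(-C\sqrt{n^{3/2}+\Gamma}\,\log^{3/4}(nL)\,\log n\Big)$$
*leaves.*

*Proof.* Put $s:=\lceil C_1\sqrt{n^{3/2}+\Gamma}\,\ell^{3/4}\rceil$ for a large constant $C_1$, and define $B$ as in Proposition 1.

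A *type* consists of four items:

- an equivalence relation on $V$;
- sets $T_1,\dots,T_k\subseteq V$;
- a graph $H'$ on $V$ with at most $kn^{4/3}$ edges;
- at most $n^{3/2}$ fixings of auxiliary binary variables.

The equations of a type are its auxiliary fixings, together with the following. We require $z_{uv}=1$ if $u$ and $v$ are equivalent. We require $z_{uv}=0$ if $\{u,v\}\in H'$ or if no $T_j$ contains both $u$ and $v$.

A pair $(\tau,\bar x)$ is *rich* if $\bar x$ is a center of some set of at least $4B$ balanced assignments whose lifts satisfy the equations of type $\tau$. This property does not involve $G$. Fix one such set for every rich pair. The number of rich pairs is at most
$$n^n\,2^{kn}\,(n^2)^{kn^{4/3}}\,(2L+1)^{n^{3/2}}\,(r+1)^{nk}\le\exp(2n^{3/2}\ell).$$

For large $C_1$, a union bound shows that whp the conclusion of Proposition 1 holds for all these sets. Together with Lemma 1, this gives the following statement:

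(∗) For every rich pair $(\tau,\bar x)$, some point of $\mathcal R$ satisfies the equations of $\tau$, has $x=\bar x$, and has $f<f^*-\Gamma$.

Indeed, the objective value of that point is at most $f^*+2\gamma n^{3/2}+n-cC_1^2(n^{3/2}+\Gamma)$.

Now, assume (∗) and consider a leaf of a $\Gamma$-tree. It is defined by a convex constraint $x\in\mathcal C$ and some fixings. Let $H$ be the graph of pairs fixed to zero. If the leaf contains $a$, then each part $I=a^{-1}(j)$ is independent in $H$.

We apply the algorithm of Kleitman and Winston to $I$. Start with $T=V$. While $H[T]$ has a vertex of degree at least $n^{1/3}$, take the first such vertex $v$. If $v\in I$, record $v$ and delete its neighbors from $T$. Otherwise, delete $v$. Call the final set $T_j$.

We have $I\subseteq T_j$, and $H[T_j]$ has at most $n^{4/3}$ edges. At most $n^{2/3}$ vertices are recorded, and they determine the whole run. Hence the assignments in the leaf produce at most $(n+1)^{kn^{2/3}}$ tuples $(T_1,\dots,T_k)$.

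Each tuple defines a type. Take $H':=\bigcup_jH[T_j]$, the equivalence relation generated by the pairs fixed to one, and the auxiliary fixings of the leaf. The lift of $a$ satisfies the equations of its type. These equations imply all fixings of the leaf, because every edge of $H$ either belongs to $H'$ or lies in no $T_j$.

Suppose that $4B$ balanced assignments in the leaf have the same type $\tau$. Let $\bar x$ be a center of this set. Then $(\tau,\bar x)$ is rich, and $\bar x\in\mathcal C$ by convexity. The point given by (∗) belongs to the leaf, so the leaf is not closed. This is a contradiction.

Thus every leaf contains at most $4B(n+1)^{kn^{2/3}}$ balanced assignments. The leaves together contain at least $k^n/2$ of them. Since $\log B=O(s\log n)$, the theorem follows. □

**Corollary 1.** *Fix $k\ge2$ and $0<p<1$. For A-MILO, P-MILO, and their combination, the following hold whp.*

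1. *Every 1-tree has at least $k^n\exp(-O(n^{3/4}\log^{7/4}n))$ leaves.*
2. *Every $\Gamma$-tree with $\Gamma=n^2/\log^4n$ has at least $k^{n-o(n)}$ leaves.*
3. *Fix $\delta<1/3$. Add all linear inequalities in $(x,z)$ that are valid for every assignment and involve at most $n^\delta$ vertices. Every 1-tree still has at least $k^{n-o(n)}$ leaves.*

*Proof.* Imposing (1) and (2) on the complete graph gives a polynomial-size formulation that is independent of $G$ and at least as strong as each model. Theorem 1 gives claims 1 and 2.

For claim 3, put $t:=\lfloor n^\delta\rfloor$. For every set of $t$ vertices, introduce a probability distribution on its labelings whose marginals agree with $x$ and $z$. This takes at most $(nk)^t$ inequalities and implies all the added ones. Apply Theorem 1 again. □

**Remark 1.** Symmetry-breaking constraints on $x$ keep at least one labeling of each partition. Our proof bounds the number of balanced assignments in each leaf, so such constraints lower the bound by a factor of at most $k!$.

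### 3.3 Trees that nearly attain the bound

The next theorem shows that the term $\sqrt{n^{3/2}+\Gamma}$ in Theorem 1 is necessary.

**Theorem 2.** *Fix $k\ge2$ and $0<p<1$, and let $0\le\Gamma\le n^2$. Whp, each of A-MILO and P-MILO has a $\Gamma$-tree that branches on single variables and has at most $k^n\exp(-c\sqrt{n^{3/2}+\Gamma})$ leaves.*

*Proof.* Call an assignment *good* if $f(a)\le f_0-\frac12c_0\gamma n^{3/2}$. By (3) and (F1), a fixed assignment is good with probability $e^{-\Omega(n)}$. By Markov's inequality, whp there are at most $k^ne^{-c_1n}$ good assignments, for some constant $c_1>0$.

Put $s:=\lfloor\varepsilon\sqrt{n^{3/2}+\Gamma}\rfloor$ for a small constant $\varepsilon$. In A-MILO, fix the parts of the first $n-s$ vertices, one vertex at a time. Consider a resulting node. Let $f_{\rm fix}$ count the uncut edges among fixed vertices, and let $d_{vj}$ count the fixed neighbors of $v$ in part $j$. If $u$ is fixed to part $j$, then (1) gives $z_{uv}\ge x_{vj}$. Hence every point of the node satisfies
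$$f\ge f_{\rm fix}+\sum_{v\text{ free}}\min_{j\in P}d_{vj}. \tag{7}$$

Placing each free vertex in a minimizing part gives an assignment whose value exceeds the right side by at most $s^2$. If the node is not closed, this assignment has
$$f(a)<f^*-\Gamma+s^2\le f^*+\varepsilon^2n^{3/2}.$$
For small $\varepsilon$, it is good by Lemma 1. Expand all such nodes completely. The number of leaves is at most
$$k^{n-s}+k^{n+s}e^{-c_1n}\le2k^{n-s}.$$
Here, the inequality holds for small $\varepsilon$ because $s\le2\varepsilon n$.

In P-MILO, keep one representative of each part formed so far. For the next vertex $v$, branch on its pair variables with the representatives until one equals one. If all equal zero, then $v$ starts a new part. When $k$ parts already exist, this last child is empty by a clique inequality. Empty children at most double the number of leaves.

Suppose that a node has representatives $v_1,\dots,v_k$. The triangle inequalities give $z_{uv}=z_{v_jv}$ for every fixed $u$ in part $j$ and every free $v$. A clique inequality gives $\sum_jz_{v_jv}\ge1$. Thus (7) holds again. At most $(k-1)^n$ nodes have fewer than $k$ parts, and we expand these completely. For small $\varepsilon$, the total is again $O(k^{n-s})$. □

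## 4 Semidefinite Strengthening

We now add the first-level semidefinite constraint. In this section, named constants depend only on $p$, while asymptotic notation in $n$ may also depend on $k$.

**Definition 3.** Take a linear formulation of size $L$ whose auxiliary variables include a symmetric matrix $Y$ of order $nk$. Regard $x$ as a vector, and suppose that $Y(a)=x(a)x(a)^T$. Adding the constraint $Y\succeq xx^T$ gives a *strengthened formulation of size $L$*. The *basic* strengthened formulation has the linear constraints
$$x\ge0,\qquad\sum_{j\in P}x_{vj}=1,\qquad Y_{vj,vj}=x_{vj},\qquad z_{uv}=\sum_{j\in P}Y_{uj,vj}\ge0.$$

Trees are defined as before, with this convex set as the root. Let $Y^j$ be the diagonal block of $Y$ for part $j$, and let $\mathbf x_j:=(x_{vj})_{v\in V}$. In the basic formulation, the matrix $Z:=\sum_jY^j$ has unit diagonal and off-diagonal entries $z_{uv}$. It satisfies
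$$Z\succeq\sum_{j\in P}\mathbf x_j\mathbf x_j^T\succeq\frac1k\mathbf 1\mathbf 1^T. \tag{8}$$
Thus the basic formulation implies the relaxation of Frieze and Jerrum (1997).

It also dominates every convexified BQO bound. Indeed, if $A+\operatorname{diag}(d)\succeq0$, then
$$2f(z)=\sum_{j\in P}\operatorname{Tr}(AY^j)\ge\sum_{j\in P}\Big(\mathbf x_j^T(A+\operatorname{diag}(d))\mathbf x_j-d^T\mathbf x_j\Big).$$
The next lower bound therefore applies to the convexified BQO formulation, even if $d$ is chosen anew at each node.

### 4.1 The lower bound

**Theorem 3.** *Fix $0<p<1$. There is $c>0$ such that the following holds for every fixed $k\ge2$. Take a strengthened formulation with $\log L=o(n^{1/3})$, and let $0\le\Gamma\le\gamma n^{3/2}$. Whp, every $\Gamma$-tree that uses only assignment branching has at least $(ck/\log k)^n$ leaves.*

*Proof.* Let $\bar x$ be an average of the $x$-vectors of $r$ balanced assignments. For $\theta>0$, define the mass of its small entries by
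$$m(\theta):=\frac1n\sum_{(v,j):\ \bar x_{vj}\le\theta}\bar x_{vj}.$$
Call $\bar x$ *spread* if, for some power of two $\theta\in[k^{-2},1/2]$,
$$m(\theta)\ge C_2(\theta\log k)^{1/4}. \tag{9}$$
Here, $C_2\ge2$ is a large constant. We show that a closed leaf cannot have a spread center, and then count the assignments in such a leaf.

**Step 1: a perturbation.** Fix a spread $\bar x$ and a corresponding $\theta$. Let $\mu$ choose the labels independently with marginals $\bar x$. This measure is anchored at $\bar x$. To see this, take $a$ in its support. For each vertex $v$, list each label $j$ exactly $r\bar x_{vj}$ times, starting with $a_v$. These lists form the required $r$-tuple.

If $\bar x_{vj}\le\theta$, put $d_{vj}:=\bar x_{vj}$ and $\xi_{vj}(a):=x_{vj}(a)-\bar x_{vj}$. Otherwise, set both to zero. For a small constant $c_2$, define
$$\lambda:=c_2\sqrt{\frac{k}{\theta n}},\qquad \eta(a):=-\lambda\,\mu(a)\sum_{\{u,v\}}W_{uv}\sum_{j\in P}\xi_{uj}(a)\xi_{vj}(a).$$

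Independence gives $\eta[1]=0$ and $\eta[x]=0$. Apply Lemma 2 for each $j$, and then apply (F1). Whp, for all $i$,
$$\eta[b_i]\ge-e\lambda k\ell^{3/2}\big(\mu[b_i]+M_ie^{-\ell}\big).$$
Since $\lambda\ell^{3/2}=o(1)$, the measure $\eta$ is admissible whp.

**Step 2: the semidefinite constraint.** Let $D_j:=\operatorname{diag}((d_{vj})_{v\in V})$. Balancedness gives $\sum_vd_{vj}\le2n/k$. By (F2) and (F3), a small $c_2$ ensures that whp
$$\lambda\|D_j^{1/2}WD_j^{1/2}\|_{\rm op}\le1\quad\text{for all }j.$$

Write an affine function of $x$ as $h=h_0+\sum_vh_v(a_v)$, where $h_0$ is constant and $\mu[h_v]=0$. Then $\mu[h_v\xi_{vj}]=d_{vj}h_v(j)$. With $\mathbf h_j:=(\sqrt{d_{vj}}\,h_v(j))_{v\in V}$, we obtain
$$\eta[h^2]=-\lambda\sum_{j\in P}\mathbf h_j^TD_j^{1/2}WD_j^{1/2}\mathbf h_j\ge-\sum_{j\in P}\|\mathbf h_j\|^2\ge-\mu[h^2].$$
Therefore, whp,
$$(\mu+\eta)[h^2]\ge0\quad\text{for every affine function }h\text{ of }x. \tag{10}$$
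Condition (10) says that $(\mu+\eta)[\zeta]$ satisfies $Y\succeq xx^T$. By convexity, the point $\zeta^*$ of Lemma 3 then satisfies it as well.

**Step 3: the objective.** By independence, $\eta[z_{uv}]=-\lambda W_{uv}\kappa_{uv}$, where
$$\kappa_{uv}=\sum_{j\in P}d_{uj}d_{vj}\Big((1-\bar x_{uj})(1-\bar x_{vj})+\sum_{i\ne j}\bar x_{ui}\bar x_{vi}\Big).$$
Since $\theta\le1/2$, we have $\frac14\sum_jd_{uj}d_{vj}\le\kappa_{uv}\le2$. Hence $\|\eta[z]\|\le2\lambda n$. By the Cauchy–Schwarz inequality,
$$\sum_{\{u,v\}}\kappa_{uv}\ge\frac18\Big(\frac{m(\theta)^2n^2}{k}-n\Big).$$
It follows that, whp,
$$-\eta[f]=\lambda(1-p)\sum_{\{u,v\}}\kappa_{uv}A_{uv}\ge\frac{p(1-p)\lambda\,m(\theta)^2n^2}{16k}\ge20\gamma n^{3/2}.$$
Here, the first inequality follows from (F1). The second follows from (9) when $C_2$ is large in terms of $p$.

**Step 4: all spread vectors.** Let $K$ be the set of vectors $\eta'[z]$ of norm at most $2\lambda n$, where $\eta'$ ranges over all admissible measures that satisfy (10). This set contains zero and does not depend on $G$. The function $\phi(A):=\sup_{\Delta\in K}\langle-A,\Delta\rangle$ is nonnegative, convex, and $O(\sqrt n)$-Lipschitz.

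Steps 1–3 give $\mathbb E\phi\ge10\gamma n^{3/2}$. By (F2), we have $\phi(A)>8\gamma n^{3/2}$ with probability $1-e^{-\Omega(n^2)}$. There are only $e^{O(n\log n)}$ spread vectors, so whp this holds for all of them.

Since $\bar x$ is an average of balanced assignments, convexity gives
$$\mu[N]\le\frac12\sum_{j\in P}\Big(\sum_{v\in V}\bar x_{vj}\Big)^2\le\frac{n^2}{2k}+n.$$
By Lemmas 1 and 3, whp every spread $\bar x$ extends to a point of the strengthened formulation with
$$f\le f_0-3\gamma n^{3/2}+n<f^*-\Gamma.$$

**Step 5: counting.** Let $F\ne\emptyset$ be the set of balanced assignments in a closed leaf, and let $\bar x$ be a center of $F$. The leaf imposes only a convex constraint on $x$, and $\bar x$ satisfies it. By Step 4, $\bar x$ is not spread. For $\theta<k^{-2}$, we also have $m(\theta)\le k\theta\le\sqrt\theta$. Hence
$$m(2^{-i})\le\min\{1,\ C_2(2^{-i}\log k)^{1/4}\}\quad\text{for all }i\ge1.$$
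The total entropy of the marginals therefore satisfies
$$\mathcal H:=\sum_{v,j}\bar x_{vj}\log\frac1{\bar x_{vj}}\le n\log2\sum_{i\ge0}m(2^{-i})\le n(\log\log k+C).$$

At least $|F|^r(r+1)^{-nk}$ tuples in $F^r$ have average $\bar x$. By the entropy bound for multinomial coefficients, at most $e^{r\mathcal H}$ tuples of assignments have this average. Thus $\log|F|\le\mathcal H+o(1)$, and so $|F|\le(C\log k)^n$. The leaves cover at least $k^n/2$ balanced assignments, which proves the theorem. □

### 4.2 A tree that attains the bound

The matching tree repeatedly halves the set of labels available to every vertex.

**Theorem 4.** *Fix $0<p<1$. There is $C>0$ such that the following holds for every fixed $k\ge2$. Whp, the basic strengthened formulation has a 0-tree that uses only assignment branching and has at most $(Ck/\log k)^n$ leaves.*

*Proof.* Repeatedly halve $P$ as evenly as possible. For each power of two $g\le k$, this gives $g$ groups of labels, of sizes $k_t\le2k/g$. A node of *level $g$* restricts each vertex to one group by setting its other assignment variables to zero. There are $g^n$ possible nodes of level $g$, and each splits into $2^n$ nodes of the next level.

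A node of the last level splits into at most $2^n$ nodes in which $x$ is integral. At such a node, the positive semidefinite matrix $Z-\sum_j\mathbf x_j\mathbf x_j^T$ has zero diagonal. It is therefore zero, and the node is closed.

Consider a node of level $g$. Let $V_t$ be the set of vertices restricted to group $t$, and put $n_t:=|V_t|$. Let $Z_t$ and $W_t$ be the principal submatrices on $V_t$. As in (8), we have $Z_t\succeq\mathbf 1\mathbf 1^T/k_t$. Define $\psi:=\sum_tn_t\|W_t\|_{\rm op}$. Dropping the nonnegative terms between different groups gives
$$f\ge\frac p2\sum_t\Big(\frac{n_t^2}{k_t}-n_t\Big)-\frac\psi2\ge f_0+\frac p2\sum_t\frac{(n_t-nk_t/k)^2}{k_t}-\frac{n+\psi}2. \tag{11}$$

Assume the conclusions of Lemma 1 and the bound $\|W\|_{\rm op}=O(\sqrt n)$, which hold whp. By (11), the node is closed if $\psi\le c_0\gamma n^{3/2}$. It is also closed if some $n_t>4n/g$, because the last sum in (11) is then $\Omega(n^2)$ while $\psi=O(n^{3/2})$. Call the node *bad* if neither condition holds. We split only bad nodes.

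Fix a node with all $n_t\le4n/g$. By (F3), $\mathbb E\psi\le Cn^{3/2}/\sqrt g$. The function $\psi$ is convex in $A$, with Lipschitz constant at most $(2\sum_tn_t^2)^{1/2}\le n\sqrt{8/g}$.

Suppose that $g\ge C_3/\gamma^2$ for a large constant $C_3$. By (F2), the node is bad with probability at most $Ce^{-c\gamma^2gn}$. The expected number of bad nodes of this level is at most
$$C\big(ge^{-c\gamma^2g}\big)^n\le C(c\gamma^2)^{-n}.$$
If instead $g<C_3/\gamma^2$, then the level has at most $(C_3/\gamma^2)^n$ nodes in total.

By Markov's inequality, whp all levels together have at most $(C/\gamma^2)^n$ bad nodes. Each has at most $2^n$ children. Since $1/\gamma^2=k/\log k$, the theorem follows. □

## 5 Conclusion

For fixed $k$ and $p$, the smallest trees for A-MILO and P-MILO on $G(n,p)$ have $k^{n-n^{3/4+o(1)}}$ leaves whp. Under the branching rules of Definition 2, no polynomial-size linear formulation that is independent of the graph improves either the base $k$ or the exponent $3/4$. With the first-level semidefinite constraint and assignment branching, the best base is $\Theta(k/\log k)$.

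Our lower bounds do not cover graph-dependent cuts of large support or general disjunctions in the pair variables. Theorem 3 also does not cover pair branching or higher-level semidefinite constraints. These cases remain open, as does the logarithmic gap between Theorems 1 and 2.
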